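\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cev}[1]{\overleftarrow{#1}}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi}).}
\begin{document}

\title{Causal Embedding through Continuous Dependence\\ on the Initial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Manjunath says that a compactly driven system has exactly one solution for each input if and only if its left-infinite solutions form a continuous factor of its left-infinite inputs. The factor map is an embedding when two successive states determine the input between them. We give a short, self-contained proof. We allow the initial time of the initial value problem to equal $-\infty$, and apply the elementary closed graph theorem once. This single step yields the continuity of the factor map, its causality, its formula and the uniform attraction of solutions, so the two companion theorems of Manjunath's paper follow as well. No set-valued analysis or attractor theory is needed. We also show that the condition for an embedding is necessary on the reachable set, and we clarify which space the factor map covers.
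\end{abstract}

\section{Introduction} \label{Sec_Intro}

A device that computes with a stream of data is reliable only if its state is decided by the data it has received. It is faithful only if the data can be read back from its states. In reservoir computing and in control, such a device is modelled by a \emph{driven system}
\begin{equation} \label{eq_state}
x_{n+1}=g(u_n,x_n), \qquad n\in\mathbb{Z},
\end{equation}
where $g:U\times X\to X$ is continuous, and the input space $U$ and the state space $X$ are here compact metric spaces. The first requirement is expressed by the \emph{unique solution property} (USP), or echo state property \cite{Jaeger}: for every bi-infinite input $\{u_n\}$, exactly one bi-infinite sequence $\{x_n\}$ satisfies \eqref{eq_state}.

The central result of Manjunath \cite[Theorem 2]{Man22} links the two requirements. The USP holds precisely when there is a \emph{causal mapping}, that is, a continuous map from the left-infinite inputs onto the left-infinite solutions which turns the appending of an input value into a step of \eqref{eq_state}. This map has an explicit form, and it is an embedding if each $g(\cdot,x)$ is injective. Two further theorems accompany it. The USP is equivalent to a uniform attraction property \cite[Theorem 1]{Man22}, and continuity and embedding pass to the bi-infinite solution-map \cite[Theorem 3]{Man22}. We prove all three, and keep their numbers.

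The proof in \cite{Man22} studies the set of states that remain possible after an infinite input history. It rests on five lemmas. These identify the elements of that set with values of solutions, establish its upper semicontinuity and its invariance, restrict it to reachable initial states, and compute it as a Kuratowski limit. Uniform attraction takes an additional Dini-type argument in the Hausdorff metric. The shortest later treatment of these consequences of the USP that we know is by Ortega and Rossmannek \cite{OR1}, who extend results of Jaeger \cite[Proposition 1]{Jaeger}. They lift \eqref{eq_state} to an autonomous system on a sequence space, use the identification of its global attractor with the set of solutions, and deduce uniform attraction by contradiction from accumulation points of pairs of orbits. Continuity in the input is a separate theorem, taken from \cite{Man20,OR2}. In continuous time too, continuity and attraction have been obtained by separate compactness arguments \cite[Proposition 3.1 and Theorem 3.3]{AOR}.

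Our observation is that one statement contains all of these consequences. Start the system from a state $z$ at time $-j$. For finite $j$ this problem trivially has a unique solution, and the USP says that it still has one for $j=\infty$. A uniquely solvable system of continuous equations, with unknown in a compact space, has a solution that is continuous in the parameters. \emph{Continuity in the input makes the causal mapping continuous, and continuity at $j=\infty$ is uniform attraction.} The resulting limit formula also shows that the present state depends only on past inputs, by a rule that is the same at all times. This is Lemma~\ref{Lemma_key}, the only lemma of the paper. In particular, we never construct an attractor, and never have to show that a general driven system has a solution.

The tools are not new. The closed graph theorem for compact spaces, and the description of a convergent sequence as a continuous function on $\mathbb{N}\cup\{\infty\}$, are textbook devices. That compactness and uniqueness give convergence is the idea behind the arguments cited above, and it is stated explicitly in \cite[Section 3.1]{AOR}. Our contribution is to make the initial time a parameter of the equations, so that the idea is needed only once. For the converse direction we splice one input history onto another. This is the classical argument for coding maps of self-similar sets (\cite[Proposition 1.3.3]{Kigami}; see also \cite[Proposition 7.1]{ABVW}), and it appears in set-valued form in \cite[Lemma 5]{Man22}. Applied directly to a solution, it takes one displayed line. The recovery of an input from successive states is as in \cite{Man22}.

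One point in the statement needs care. The target $\overleftarrow{X}_U$ of the causal mapping is described in \cite{Man22} as the left-infinite solution space, but the notation there can also be read as the full product of copies of the reachable set. We use the first meaning. Under the second, the surjectivity claim is false even for $g(u,x)=(u+x)/2$. Remark~\ref{Rem_product} gives this counterexample and shows that our proof settles the second reading as well.

Section~\ref{Sec_Prelim} fixes the notation. Section~\ref{Sec_Uniform} contains the lemma and uniform attraction. The main theorem is proved in Section~\ref{Sec_Embedding}, and the solution-map is treated in Section~\ref{Sec_Solution}. Section~\ref{Sec_Conclusions} sums up.

\section{Preliminaries} \label{Sec_Prelim}

{\bf Setting.} A \emph{compactly driven system} is a continuous map $g:U\times X\to X$, where $U$ and $(X,d)$ are nonempty compact metric spaces. We write $g_v=g(v,\cdot)$. A \emph{solution} for the input $\bar u=\{u_n\}_{n\in\mathbb{Z}}$ is a sequence $\bar x=\{x_n\}_{n\in\mathbb{Z}}$ satisfying \eqref{eq_state}. Under the USP it is denoted by $\Psi(\bar u)$, and $\Psi$ is the \emph{solution-map}.

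{\bf Notation.} For $Y=U$ or $X$, let $\overline{Y}$ be the space of bi-infinite sequences in $Y$, and let $\overleftarrow{Y}$ be the space of sequences $\cev{y}=(\ldots,y_{-2},y_{-1})$. In the product topology both are compact and metrizable. The past of $\bar y$ at time $n$ is $\cev{y}^{n}:=(\ldots,y_{n-2},y_{n-1})\in\overleftarrow{Y}$. The map $r$ deletes the last entry of a left-infinite sequence, and $\cev{y}v$ is $\cev{y}$ with $v$ appended. For $v\in U$, define $\tilde g_v:\overleftarrow{X}\to\overleftarrow{X}$ by
$$
\tilde g_v(\ldots,x_{-2},x_{-1})=(\ldots,x_{-2},x_{-1},g_v(x_{-1})).
$$
The \emph{reachable set} and the \emph{left-infinite solution space} are
$$
X_U:=\{x_n\}\subset X \qquad\text{and}\qquad \overleftarrow{X}_U:=\{(\ldots,x_{n-1},x_n)\}\subset\overleftarrow{X},
$$
where in both sets $\bar x$ ranges over all solutions for all inputs and $n$ ranges over $\mathbb{Z}$.

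{\bf Iterates and encoding.} For $j\in\mathbb{N}=\{1,2,\ldots\}$, $\cev{u}\in\overleftarrow{U}$ and $z\in X$, put
$$
G_j(\cev{u},z):=g_{u_{-1}}\circ\cdots\circ g_{u_{-j}}(z), \qquad \mathcal{E}(\cev{u}):=\bigcap_{j\ge1}G_j(\cev{u},X).
$$
In the notation of \cite{Man22}, $G_j(\cev{u}^{n},z)$ is the process $\phi_{\bar u}(n,n-j,z)$ and $\mathcal{E}$ is the encoding map. We need $\mathcal{E}$ only to state the results. By iterating \eqref{eq_state}, every solution $\bar x$ for $\bar u$ satisfies
\begin{equation} \label{eq_iterate}
x_n=G_j(\cev{u}^{n},x_{n-j}) \qquad (n\in\mathbb{Z},\ j\in\mathbb{N}).
\end{equation}

{\bf Facts from topology.} \emph{A map $f$ from a metric space to a compact metric space is continuous if its graph is closed.} Indeed, if $p_k\to p$, then every convergent subsequence of $f(p_k)$ has limit $f(p)$, and so $f(p_k)\to f(p)$ by compactness. This is the closed graph theorem referred to above. We also use that a continuous map between compact metric spaces is uniformly continuous, and that it is an embedding (a homeomorphism onto its image) if it is injective.

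\section{Continuous Dependence and Uniform Attraction} \label{Sec_Uniform}

In this section we let the initial time tend to $-\infty$. The property that results is the following.

\begin{Definition} \rm \label{Def_UAP}
The system $g$ has the \emph{uniform attraction property} (UAP) if one can choose a solution $\{a_n(\bar u)\}$ for each input $\bar u$ so that
$$
\lim_{j\to\infty}\ \sup_{n\in\mathbb{Z},\ \bar u\in\overline{U},\ z\in X} d\big(G_j(\cev{u}^{n},z),\,a_n(\bar u)\big)=0.
$$
\end{Definition}

This is \cite[Definition 3]{Man22}, written with points in place of singleton sets. An invariant sequence of singletons is the same thing as a solution, and the requirement $a_n(\bar u)\in\mathcal{E}(\cev{u}^{n})$ made there is automatic by \eqref{eq_iterate}.

\begin{Lemma} \label{Lemma_key}
Suppose that a compactly driven system $g$ has the USP. Then there is a continuous map $h:\overleftarrow{U}\to X$ such that
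\begin{equation} \label{eq_limit}
G_j(\cev{u},z)\longrightarrow h(\cev{u}) \quad\text{as } j\to\infty, \text{ uniformly in } \cev{u} \text{ and } z.
\end{equation}
Moreover, $\Psi(\bar u)_n=h(\cev{u}^{n})$ for all $\bar u$ and $n$, and $\mathcal{E}(\cev{u})=\{h(\cev{u})\}$ for all $\cev{u}$.
\end{Lemma}

{\bf Proof.} Give $\mathbb{N}\cup\{\infty\}$ the metric $|1/j-1/k|$, where $1/\infty=0$. For a parameter $p=(j,\bar u,z)$ in the compact space $P=(\mathbb{N}\cup\{\infty\})\times\overline{U}\times X$, consider the following equations in the unknown $\bar x\in\overline{X}$:
\begin{equation} \label{eq_ivp}
x_{n+1}=\begin{cases} g(u_n,x_n) & \text{if } n\ge -j,\\ z & \text{if } n<-j,\end{cases} \qquad n\in\mathbb{Z}.
\end{equation}
Exactly one sequence $f(p)$ satisfies them. For finite $j$, it equals $z$ up to time $-j$ and is then computed by iteration, so that $f(p)_0=G_j(\cev{u}^{0},z)$. For $j=\infty$ it is $\Psi(\bar u)$, by the USP.

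For fixed $n$, the set $\{j:n<-j\}$ consists of finitely many isolated points, so it is both open and closed. The right side of \eqref{eq_ivp} is therefore continuous in $(p,\bar x)$. The graph of $f$ is defined by these equations, so it is closed. Hence $f:P\to\overline{X}$ is continuous, and thus uniformly continuous. Comparing the parameters $(j,\bar u,z)$ and $(\infty,\bar u,z)$ gives
$$
G_j(\cev{u}^{0},z)\longrightarrow\Psi(\bar u)_0 \quad\text{uniformly in } \bar u \text{ and } z.
$$
The left side does not involve $u_0,u_1,\ldots$, so $\Psi(\bar u)_0$ is a function $h(\cev{u}^{0})$ of the past alone. This function is continuous, since it is $f(\infty,\bar u,z)_0$ with $z$ and $u_0,u_1,\ldots$ held fixed. This proves \eqref{eq_limit}.

Letting $j\to\infty$ in \eqref{eq_iterate} now gives $\Psi(\bar u)_n=h(\cev{u}^{n})$. Finally, the sets $G_j(\cev{u},X)$ all contain $h(\cev{u})$ by \eqref{eq_iterate}, and their diameters tend to zero by \eqref{eq_limit}. So $\mathcal{E}(\cev{u})=\{h(\cev{u})\}$. $\blacksquare$

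\begin{Theorem} \label{Thm1}
For a compactly driven system, the USP and the UAP are equivalent.
\end{Theorem}

{\bf Proof.} (USP $\Longrightarrow$ UAP). Take $a_n(\bar u)=\Psi(\bar u)_n=h(\cev{u}^{n})$ and use \eqref{eq_limit}.

(UAP $\Longrightarrow$ USP). The input $\bar u$ has the solution $\{a_n(\bar u)\}$. For any solution $\bar x$ for $\bar u$, letting $j\to\infty$ in \eqref{eq_iterate} gives $x_n=a_n(\bar u)$. $\blacksquare$

\section{The Causal Embedding Theorem} \label{Sec_Embedding}

We turn to the main theorem. It concerns two kinds of maps, one recording the present state and the other the whole history of states.

\begin{Definition} \rm \label{Def_causal}
A \emph{universal semi-conjugacy} is a continuous map $\theta:\overleftarrow{U}\to X$ with image $X_U$ such that
\begin{equation} \label{eq_semi}
\theta(\cev{u}v)=g_v(\theta(\cev{u})) \qquad (\cev{u}\in\overleftarrow{U},\ v\in U).
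\end{equation}
A \emph{causal mapping} is a continuous map $H:\overleftarrow{U}\to\overleftarrow{X}$ with image $\overleftarrow{X}_U$ such that
\begin{equation} \label{eq_causal}
H(\cev{u}v)=\tilde g_v(H(\cev{u})) \qquad (\cev{u}\in\overleftarrow{U},\ v\in U).
\end{equation}
It is a \emph{causal embedding} if it is a homeomorphism onto $\overleftarrow{X}_U$.
\end{Definition}

\begin{Theorem} \label{Thm2}
Let $g$ be a compactly driven system.
\begin{enumerate}
\item The following are equivalent: {\rm(a)} $g$ has the USP; {\rm(b)} $g$ has a causal mapping; {\rm(c)} $g$ has a universal semi-conjugacy. When they hold, the universal semi-conjugacy $h$ and the causal mapping $H$ are unique, and are given by $\{h(\cev{u})\}=\mathcal{E}(\cev{u})$ and
\begin{equation} \label{eq_H}
H(\cev{u})=\big(\ldots,h(r^2\cev{u}),\,h(r\cev{u}),\,h(\cev{u})\big).
\end{equation}
\item In that case, $H$ is a causal embedding if and only if $g(\cdot,x):U\to X$ is injective for every $x\in X_U$. In particular, it is one if $g(\cdot,x)$ is injective for every $x\in X$.
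\end{enumerate}
\end{Theorem}

{\bf Proof of (i).} (a) $\Longrightarrow$ (b). Define $H$ by \eqref{eq_H}, with $h$ from Lemma~\ref{Lemma_key}. Its coordinates are continuous. Since $r\cev{u}^{n}=\cev{u}^{n-1}$, the lemma gives
\begin{equation} \label{eq_past}
H(\cev{u}^{n})=(\ldots,x_{n-1},x_n), \qquad\text{where } \bar x=\Psi(\bar u).
\end{equation}
So the image of $H$ is $\overleftarrow{X}_U$. Given $\cev{u}$ and $v$, choose $\bar u$ with $\cev{u}^{0}=\cev{u}$ and $u_0=v$. Then $H(\cev{u}v)=(\ldots,x_0,x_1)=\tilde g_v(H(\cev{u}))$.

(b) $\Longrightarrow$ (c). Take the last coordinate of a causal mapping.

(c) $\Longrightarrow$ (a). Let $\theta$ be a universal semi-conjugacy and $\bar u$ an input. By \eqref{eq_semi}, $\{\theta(\cev{u}^{n})\}$ is a solution for $\bar u$. Let $\bar x$ be any solution for $\bar u$, and fix $n$. Each $x_{n-j}$ lies in $X_U$, so it equals $\theta(\cev{w}_j)$ for some $\cev{w}_j\in\overleftarrow{U}$. By \eqref{eq_iterate} and $j$ applications of \eqref{eq_semi},
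$$
x_n=\theta(\cev{w}_j\,u_{n-j}\cdots u_{n-1}).
$$
The argument of $\theta$ agrees with $\cev{u}^{n}$ in its last $j$ entries, so it tends to $\cev{u}^{n}$ as $j\to\infty$. Hence $x_n=\theta(\cev{u}^{n})$, and the solution is unique.

It remains to identify the maps. The equality just proved shows that every universal semi-conjugacy is the map $h$ of Lemma~\ref{Lemma_key}. So the last coordinate of any causal mapping $H$ is $h$. Deleting the last entry on both sides of \eqref{eq_causal} gives $r\circ H=H\circ r$. Thus the last entry of $r^kH(\cev{u})$ is $h(r^k\cev{u})$ for each $k\ge 0$, which is \eqref{eq_H}.

{\bf Proof of (ii).} Suppose that $g(\cdot,x)$ is injective for all $x\in X_U$. By \eqref{eq_past}, the sequence $H(\cev{u})=(\ldots,x_{-1},x_0)$ determines each $u_n$ with $n<0$ through $g(u_n,x_n)=x_{n+1}$. So $H$ is injective, and hence an embedding.

Conversely, let $H$ be injective and let $g(v,x)=g(w,x)$ with $x\in X_U$. Write $x=h(\cev{u})$. Then \eqref{eq_causal} gives $H(\cev{u}v)=H(\cev{u}w)$, so $v=w$. $\blacksquare$

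\begin{Remark} \rm \label{Rem_product}
The solution space $\overleftarrow{X}_U$ cannot be replaced in Theorem~\ref{Thm2} by the full product $\Pi=\prod_{n<0}X_U$. Take $U=X=[0,1]$ and $g(u,x)=(u+x)/2$. The only solution for $\bar u$ is $x_n=\sum_{k\ge1}2^{-k}u_{n-k}$, so the USP holds, and constant inputs show that $X_U=[0,1]$. Every value of a map satisfying \eqref{eq_causal} ends in a pair $(x,g(v,x))$, whose entries differ by at most $1/2$. Such a map therefore misses the point $(\ldots,0,0,1)$ of $\Pi$.

The proof shows exactly what holds for $\Pi$. If a continuous map onto $\Pi$ satisfies \eqref{eq_causal}, its last coordinate is still a universal semi-conjugacy. The USP and \eqref{eq_H} follow as before, so this map is the causal mapping and part (ii) applies to it. Hence such a map exists if and only if $g$ has the USP and $\overleftarrow{X}_U=\Pi$. The last equality says that any reachable state can follow any other in one step, that is, $X_U\subset g(U,x)$ for all $x\in X_U$.
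\end{Remark}

\begin{Remark} \rm \label{Rem_noncompact}
Part (i) remains true for any nonempty metric space $U$. The closed graph theorem needs only $\overline{X}$ to be compact, so the map $f$ in the proof of Lemma~\ref{Lemma_key} is still continuous. Its restriction to the compact set $(\mathbb{N}\cup\{\infty\})\times\{\bar u\}\times X$ gives \eqref{eq_limit} uniformly in $z$ for each fixed $\cev{u}$. The rest of that proof, and the proof of (i), use no more than this.
\end{Remark}

\section{Embedding of Bi-infinite Inputs} \label{Sec_Solution}

The corresponding result for the solution-map can now be read off from \eqref{eq_past}.

\begin{Theorem} \label{Thm3}
Suppose that a compactly driven system has a causal mapping $H$, with last coordinate $h$. Then the solution-map $\Psi:\overline{U}\to\overline{X}$ is well defined and continuous, and $\Psi(\bar u)=\{h(\cev{u}^{n})\}_{n\in\mathbb{Z}}$. If $H$ is a causal embedding, then $\Psi$ is an embedding.
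\end{Theorem}

{\bf Proof.} By Theorem~\ref{Thm2}, the USP holds and $h$ is the map of Lemma~\ref{Lemma_key}. The lemma gives the formula, and with it the continuity of each coordinate of $\Psi$. If $\Psi(\bar u)=\Psi(\bar v)$, then $H(\cev{u}^{n})=H(\cev{v}^{n})$ for all $n$ by \eqref{eq_past}. When $H$ is injective this forces $\bar u=\bar v$. So $\Psi$ is then injective, and hence an embedding. $\blacksquare$

\section{Conclusions} \label{Sec_Conclusions}

The unique solution property says that the initial value problem of a driven system stays uniquely solvable when the initial time is $-\infty$. On a compact state space, the solution must then depend continuously on all the data, the initial time included. Uniform attraction and the causal mapping both come from this one fact. Conversely, a causal mapping determines every solution, because each past state can be replaced by an input history that produces it. The causal mapping is an embedding exactly when distinct input values send each reachable state to distinct states.

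\end{document}
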